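\documentclass{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,mathtools,booktabs}

\newcommand{\sat}{\operatorname{sat}}
\newcommand{\sgn}{\operatorname{sign}}
\newcommand{\Diag}{\operatorname{diag}}
\newcommand{\T}{^{\!\top}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newenvironment{proof}{\noindent{\bf Proof.}}{\hfill$\square$\medskip}

\begin{document}

\title{Duality for discrete-time saturated loops\\ stops at period three}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Data-driven designs for linear systems often certify the dual (transposed) closed loop instead of the closed loop itself. This paper asks what remains of this duality for discrete-time linear systems under saturated state feedback. When saturation levels and constant offsets are left free, a loop admits a cycle of period $q\in\{2,3\}$ if and only if its dual does, for any numbers of states and inputs. For every $q\geq4$ this fails with two inputs, even when the dual is globally exponentially stable for all decentralized nonlinearities with slopes in $[0,1]$. Absolute stability in this class is therefore not invariant under transposition, although it is for one input. Stability is already lost with three states, symmetric saturations and no offset, on an open set of plants, and the ratio between the gain margins of a loop and of its dual is unbounded. An explicit example is given.
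\end{abstract}

\section{Introduction}

A matrix and its transpose have the same spectrum, and much of linear control design relies on this fact. Data-driven control is a recent instance. The conditions of \cite{depersis,waarde1,waarde2} are obtained from $(A+BK)P(A+BK)\T\prec P$, which is the Lyapunov inequality of the dual system. With noisy data this form is convenient, because the unknown matrices enter it in the same way as they enter the noise bound.

Actuator saturation makes the closed loop nonlinear \cite{book}. Data-driven designs for this case are proposed in \cite{source,porcari}. Seuret and Tarbouriech work without the dual system, and state in \cite[Remark~4]{source} that this device is unavailable for nonlinear systems. Their closed loop $x^+=Ax+B\sat(Kx)$ nevertheless has an obvious dual, namely $\xi^+=A\T\xi+K\T\sat(B\T\xi)$. One may thus ask whether the obstacle lies in the proofs or in the dynamics: can a saturated loop oscillate while its dual is stable for every choice of the saturation levels?

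The available duality results concern relaxations of the loop. Exponential stability of a linear inclusion passes to the transposed inclusion through conjugate Lyapunov functions \cite{goebel}, and this is applied to saturated systems in \cite{hu}. Dual integral quadratic constraints are used for synthesis in \cite{venka}. In \cite{gyotoku}, duality refers to the semidefinite program rather than to the system. To the best of our knowledge, the behaviors of the two nonlinear loops have not been compared. The counterexamples to the discrete-time Kalman conjecture in \cite{heath1,seiler} do not settle the question, since they have one input and their duals oscillate as well.

This paper determines exactly which periods pass to the dual. With free levels and constant offsets, cycles of period two or three always do (Theorem~\ref{th:short}). For every larger period, some two-input loop has an attracting cycle of that period and an absolutely stable dual (Theorem~\ref{th:long}). A second construction needs only three states and no offset, and it oscillates even after the gain is reduced by any factor prescribed in advance (Theorem~\ref{th:three}). The stability proofs use the classical inequality behind Zames--Falb multipliers \cite{zames,willems}. The second construction also exploits the known fact that these multipliers do not give incremental stability \cite{kulkarni}, so that an exogenous signal can change the stability of a loop \cite{heath2}.

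Section~\ref{sec:prob} states the problems. Sections~\ref{sec:pos} and~\ref{sec:neg} present what transposition preserves and what it does not. Section~\ref{sec:num} gives a numerical example, and Section~\ref{sec:concl} lists the cases left open.

\textbf{Notation.} We write $x^+=x_{k+1}$ and $x=x_k$. For a matrix $M$, $M_{(i)}$ is its $i$th row and $M^*$ its conjugate transpose. A matrix is Schur if its eigenvalues lie in the open unit disk. The Euclidean and spectral norms are denoted by $\|\cdot\|$. The set of diagonal matrices with diagonal entries in $[0,1]$ is $\mathbb D$, and $\mathbf 1$ is the vector of ones.

\section{Problem formulation}\label{sec:prob}

\subsection{System data}

A triple $\Sigma=(A,B,K)$ of real matrices defines the loop
\begin{equation}\label{eq:loop}
x^+=Ax+B\varphi(Kx)+w,
\end{equation}
with $x,w\in\mathbb R^{n_x}$ and $Kx\in\mathbb R^{n_u}$. Its \emph{dual} $\Sigma\T=(A\T,K\T,B\T)$ defines
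\begin{equation}\label{eq:dual}
\xi^+=A\T\xi+K\T\varphi(B\T\xi)+w.
\end{equation}
The nonlinearity belongs to the class $\mathcal N$ of time-invariant decentralized maps $\varphi(u)=(\varphi_i(u_i))_i$ such that
$$
0\leq\varphi_i(s)-\varphi_i(s')\leq s-s',\qquad\forall s\geq s'.
$$
This class contains the saturations $\sat(u)_i=\sgn(u_i)\min(|u_i|,\bar u_i)$ with levels $\bar u_i>0$. It also contains the \emph{shifted saturations} $u\mapsto\sat(u+u^0)$, where $u^0$ is a constant offset.

For $D\in\mathbb D$, let $A_D=A+BDK$. The values of the right-hand side of \eqref{eq:loop} at two points $x$ and $x'$ differ by $A_D(x-x')$ for some $D\in\mathbb D$.

\begin{definition}\label{def}
The triple $\Sigma$ is \emph{absolutely stable} if there exist $c>0$ and $\vartheta\in(0,1)$ such that
\begin{equation}\label{eq:ges}
\|x_k\|\leq c\,\vartheta^k\|x_0\|,\qquad\forall k\geq0,
\end{equation}
for all solutions to \eqref{eq:loop} with $w=0$, $\varphi\in\mathcal N$ and $\varphi(0)=0$. For $q\geq2$, it \emph{admits a $q$-cycle} if \eqref{eq:loop} has a solution of least period $q$ for some $\varphi\in\mathcal N$ and some constant $w$.
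\end{definition}

\begin{remark}
The levels must be left free for the comparison to be meaningful. Take $A=0$, $B=[1\ 1\ 1]$, $K=[1\ 1\ {-2}]\T$ and unit levels. The loop has the equilibrium $x=1$, whereas the dual is $\xi^+=0$. With levels $(1,1,\frac12)$, however, the dual is the original loop again.
\end{remark}

\subsection{Preliminaries on slope-restricted loops}

The first lemma is a pointwise form of the inequality behind the multipliers of \cite{zames,willems}.

\begin{lemma}\label{lem:zf}
Let $\varphi\in\mathcal N$ be scalar with $\varphi(0)=0$. Define $d(s)=s-\varphi(s)$ and $F(s)=\int_0^s\varphi(t)d'(t)\,\mathrm dt$. Then $0\leq F(s)\leq s^2$ and, for all $s,s'\in\mathbb R$ and $\beta\in[0,1]$,
\begin{equation}\label{eq:zf}
\varphi(s)\big(d(s)-\beta d(s')\big)\geq F(s)-\beta F(s').
\end{equation}
\end{lemma}

\begin{proof}
The bounds on $F$ follow from the slope restriction. For $\beta=1$, the difference of the two sides of \eqref{eq:zf} is $\int_{s'}^s(\varphi(s)-\varphi(t))d'(t)\,\mathrm dt\geq0$. Taking $s'=0$ gives the case $\beta=0$, and \eqref{eq:zf} is affine in $\beta$.
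\end{proof}

\begin{lemma}\label{lem:abs}
The following statements hold.
\begin{itemize}
\item[(i)] Let $j\in\{1,2\}$. If $\sum_k\|x_k\|^j\leq c\|x_0\|^j$ for all the solutions considered in \eqref{eq:ges}, with a common $c$, then $\Sigma$ is absolutely stable.
\item[(ii)] Absolutely stable triples form an open set.
\item[(iii)] If $\Sigma$ is absolutely stable, then \eqref{eq:loop} has a globally exponentially stable equilibrium for all $\varphi\in\mathcal N$ and all constant $w$. In particular, $\Sigma$ admits no cycle.
\item[(iv)] If $\Sigma$ is absolutely stable, there exists $c_0>0$ such that, for all $\varphi\in\mathcal N$, all sequences $w_k$ and all $T\geq0$,
$$
\sum_{k=0}^{T}\|x_{k+1}\!-\!x_k\|\leq c_0\Big(\|x_1\!-\!x_0\|+\sum_{k=1}^{T}\|w_k\!-\!w_{k-1}\|\Big).
$$
\end{itemize}
\end{lemma}

This lemma is proved in the appendix.

For a saturation or a shifted saturation, a periodic solution is called \emph{strictly saturated} if every input exceeds its level strictly, in modulus, at all times. Near such a solution the error obeys $e^+=Ae$. If $A$ is Schur, the solution is therefore locally exponentially stable. It also persists under small changes of $\Sigma$, since the periodic response to the same saturated values depends continuously on the matrices.

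\subsection{Objectives}

We address the following problems.
\begin{itemize}
\item[(P1)] Find the periods $q$ for which every triple that admits a $q$-cycle has a dual that admits one.
\item[(P2)] Decide whether absolute stability of $\Sigma\T$ implies global stability of the saturated loop, at least after reducing the gain by a factor that depends only on the dimensions.
\item[(P3)] Decide whether it suffices to certify the duals of all plants consistent with a noisy data set.
\end{itemize}

\section{Properties preserved by transposition}\label{sec:pos}

\subsection{Elementary cases}

The next proposition uses standard arguments. It shows where a counterexample cannot be found.

\begin{proposition}\label{prop}
(i) If $n_x=1$ or $n_u=1$, then $\Sigma$ is absolutely stable if and only if $\Sigma\T$ is.

(ii) The same equivalence holds in all dimensions if $\mathcal N$ is replaced, in the definition of absolute stability, by the class of continuous decentralized maps with $0\leq s\varphi_i(s)\leq s^2$.
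\end{proposition}

\begin{proof}
(i) For $n_x=1$, both properties mean that $|A_D|<1$ on $\mathbb D$. For $n_u=1$, the Kalman decomposition writes \eqref{eq:loop} as a cascade of three blocks: an uncontrollable linear block, the loop built on a minimal realization of $G(z)=K(zI-A)^{-1}B$, and an unobservable linear block. All maps are globally Lipschitz, uniformly in $\varphi$. Hence $\Sigma$ is absolutely stable if and only if both linear blocks are Schur and the minimal loop is absolutely stable. Minimal realizations are similar, so this depends only on $\det(zI-A)$ and $G$. Transposition changes neither of them.

(ii) It suffices to show that \eqref{eq:ges} holds over this class if and only if it holds for $x_{k+1}=A_{D_k}x_k$ with arbitrary $D_k\in\mathbb D$. Indeed, the latter is a bound on matrix products, which transposition preserves. The ``if'' part is clear.

Conversely, $A$ is Schur because $\varphi=0$ is allowed. Each $u_{i,k}=K_{(i)}x_k$ is a polynomial in $(x_0,D_0,D_1,\dots)$. Suppose that $u_{i,j}\equiv u_{i,l}$ with $j<l$. By time invariance, $u_i$ is then periodic from time $j$ on along every solution. Choosing $D_k=0$ for $k\geq j$ shows that $u_{i,j}\equiv0$.

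On a finite horizon, the nonzero values of each $u_i$ are therefore distinct for a dense set of $(x_0,D_0,D_1,\dots)$. Such a solution is produced by $\varphi_i(s)=\gamma_i(s)s$, where the continuous function $\gamma_i:\mathbb R\to[0,1]$ interpolates the gains. It thus satisfies \eqref{eq:ges}, and density concludes the proof.
\end{proof}

\begin{remark}
With $Z=0$, the condition $\Phi(\mathcal G)\succ0$ of \cite[Theorem~1]{source} gives a common quadratic Lyapunov function for the matrices $A_D$. This global certificate is therefore inherited by the dual.
\end{remark}

\subsection{Cycles of period two and three}

With several inputs, \eqref{eq:loop} and \eqref{eq:dual} are in general not related by a change of coordinates. Short cycles pass from one to the other nonetheless.

\begin{theorem}\label{th:short}
Let $q\in\{2,3\}$ and let $\Sigma$ be any triple. Then $\Sigma$ admits a $q$-cycle if and only if $\Sigma\T$ does. In that case both cycles can be obtained with shifted saturations, where the levels, the offsets and the constant $w$ may differ between the two loops.
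\end{theorem}

\begin{proof}
A $2$-cycle satisfies $x_1-x_0=A_D(x_0-x_1)$ for some $D\in\mathbb D$. Conversely, an eigenvalue $-1$ of $A_D$ yields a $2$-cycle with $\varphi(u)=Du$. This spectral condition is invariant under transposition, which settles $q=2$.

Let $q=3$. For $3$-periodic vector sequences, define
$$
\Omega(x,y)=\sum_{k=0}^2x_k\T(y_{k+1}-y_{k-1}),\qquad(Sx)_k=x_{k+1}.
$$
The form $\Omega$ is antisymmetric and vanishes when one argument is constant. It is nondegenerate on sequences with zero sum. It satisfies $\Omega(Sx,y)=\Omega(x,S^{-1}y)$ and $\Omega(Mx,y)=\Omega(x,M\T y)$ for every matrix $M$.

\emph{Step 1: a symmetric worst case.} For scalar sequences and any index $j$, subtracting the constants $u_j$ and $v_j$ gives
\begin{multline}\label{eq:area}
\Omega(u,v)=(u_{j+1}-u_j)(v_{j-1}-v_j)\\-(u_{j-1}-u_j)(v_{j+1}-v_j).
\end{multline}
Every $1$-Lipschitz function $\psi$ thus satisfies $\Omega(\psi(u),v)\leq\Gamma(u,v)$, where
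\begin{multline*}
\Gamma(u,v)=\min_j\big(|u_{j+1}-u_j||v_{j-1}-v_j|\\+|u_{j-1}-u_j||v_{j+1}-v_j|\big).
\end{multline*}
This bound is attained. Indeed, if $u_j$ is the median of the three values, the slopes $\pm1$ of $\psi$ on the two sides of $u_j$ can be chosen so that both terms of \eqref{eq:area} contribute their modulus. Since $\Gamma$ is symmetric and $\psi$ may be replaced by $-\psi$,
\begin{equation}\label{eq:sym}
\max_\psi\Omega(\psi(u),v)=\Gamma(u,v)=\max_\psi\Omega(u,\psi(v)).
\end{equation}

The components of $\varphi\in\mathcal N$ are exactly the functions $(s+\psi_i(s))/2$ with $\psi_i$ $1$-Lipschitz. Define
$$
H(x,y)=\Omega\big(Sx-A_{I/2}\,x,y\big)-\tfrac12\sum_i\Gamma\big(K_{(i)}x,(B\T)_{(i)}y\big).
$$
By \eqref{eq:sym}, this function has the two expressions
\begin{align}
H(x,y)&=\min_{\varphi\in\mathcal N}\Omega\big(Sx-Ax-B\varphi(Kx),\,y\big)\label{eq:H1}\\
&=\min_{\varphi\in\mathcal N}\Omega\big(x,\,S^{-1}y-A\T y-K\T\varphi(B\T y)\big).\label{eq:H2}
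\end{align}
It is continuous, it is concave and positively homogeneous in $y$, and $H(-x,-y)=H(x,y)$.

\emph{Step 2: exchange of the quantifiers.} Assume that $\Sigma$ admits no $3$-cycle. Let $\mathcal H$ be the space of $3$-periodic sequences in $\mathbb R^{n_x}$ with zero sum, and let $x\in\mathcal H\setminus\{0\}$. As $\varphi$ ranges over $\mathcal N$, the projections on $\mathcal H$ of $Sx-Ax-B\varphi(Kx)$ form a compact convex set. This set does not contain $0$, since $x$ would otherwise be a $3$-cycle for some constant $w$. By separation and \eqref{eq:H1}, some $y\in\mathcal H$ satisfies $H(x,y)>0$.

By continuity, concavity and a partition of unity, there is a continuous map $x\mapsto y(x)$ on the unit sphere of $\mathcal H$ with $H(x,y(x))>0$. The odd map $\tilde y(x)=y(x)-y(-x)$ satisfies
$$
H(x,\tilde y(x))\geq H(x,y(x))+H(-x,y(-x))>0,
$$
so it does not vanish. By Borsuk's theorem \cite{hatcher}, a continuous odd map from a sphere to itself has odd degree and is therefore onto. Applying this to $\tilde y/\|\tilde y\|$ yields
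\begin{equation}\label{eq:onto}
\forall y\in\mathcal H\setminus\{0\},\quad\exists x\in\mathcal H,\quad H(x,y)>0.
\end{equation}

Suppose that $\xi$ is a $3$-cycle of the dual. After shifting $\varphi$ and $w$, we may assume that $\xi\in\mathcal H$. For $y_k=\xi_{-k}$ and this $\varphi$, the second argument in \eqref{eq:H2} is constant. Hence $H(x,y)\leq0$ for all $x$, which contradicts \eqref{eq:onto}. Exchanging $\Sigma$ and $\Sigma\T$ gives the equivalence.

\emph{Step 3: saturations suffice.} Let $s_1\leq s_2\leq s_3$ be the values of the $i$th input along a cycle, one of them being repeated if $q=2$. Set $\alpha=\varphi_i(s_2)-\varphi_i(s_1)$ and $\beta=\varphi_i(s_3)-\varphi_i(s_2)$. If $\alpha+\beta>0$, the projection onto $[s_2-\alpha,s_2+\beta]$ agrees with $\varphi_i$ at these points up to an additive constant. If $\alpha=\beta=0$, the projection onto $[s_3,s_3+1]$ does. Each projection is a shifted saturation plus a constant, and the constants are absorbed in $w$.
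\end{proof}

\begin{remark}
Reading one function as the support function of a set-valued map and of its adjoint is in the spirit of Ioffe's fans \cite{ioffe}. The ingredient specific to period three is \eqref{eq:sym}, in which $\Omega(u,v)$ is twice the signed area of the triangle with vertices $(u_k,v_k)$.
\end{remark}

\section{Properties lost under transposition}\label{sec:neg}

\subsection{Cycles of period four and more}

The following theorem completes the solution to (P1).

\begin{theorem}\label{th:long}
For every $q\geq4$, there exists a triple $\Sigma$ with $n_u=2$ and $n_x\leq4q+1$ such that
\begin{itemize}
\item $\Sigma\T$ is absolutely stable, and hence admits no cycle;
\item for a shifted saturation and a constant $w$, loop \eqref{eq:loop} has a locally exponentially stable solution of least period $q$.
\end{itemize}
\end{theorem}

\begin{proof}
We first choose the signals of the cycle and then interpolate a plant through them. For a $q$-periodic sequence $g$ and $\zeta^q=1$, let $\hat g(\zeta)=\sum_{k=0}^{q-1}g(k)\zeta^{-k}$. Let $\delta$ be the indicator of the multiples of $q$, so that $\hat\delta=1$.

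\emph{Step 1: the signals.} Define the $q$-periodic sequence $g_2$ by
$$
g_2(-1)=13,\qquad g_2(0)=10,\qquad g_2(1)=8,
$$
and $g_2=0$ at the other residues. Let $o$ be the odd $q$-periodic sequence with $o(0)=0$ and $o(k)=k/q-1/2$ for $0<k<q$. Set $g_1=-g_2-\frac14\delta+Lo$ and
$$
d_1(k)=g_1(k)-\rho g_1(k+1),\quad d_2(k)=g_2(k)-\tfrac12g_2(k+2).
$$

Since $q\geq4$, we have $g_2(2)=0$. Thus $d_2(0)=10$, $d_2(-1)=9$, and $d_2\leq8$ at the other residues. For $\rho=1$, we have $d_1(0)-d_1(-1)=\frac12$. For $k\not\equiv0,-1$, the difference $d_1(0)-d_1(k)$ equals $L/2$ plus a term independent of $L$. We can therefore fix $L$ large, and then $\rho\in(0,1)$ close to $1$, so that
\begin{equation}\label{eq:peak}
d_i(0)>d_i(k),\qquad k\not\equiv0,\quad i=1,2.
\end{equation}
Because $o$ is odd, $\hat o$ is purely imaginary, and so
\begin{equation}\label{eq:neg}
\operatorname{Re}\big(\hat g_1(\zeta)+\hat g_2(\zeta)\big)=-\tfrac14\qquad\text{whenever }\zeta^q=1.
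\end{equation}

\emph{Step 2: the plant.} Write $g=(g_1,g_2)$, $d=(d_1,d_2)$ and
$$
M(z)=\Diag\big(1-\rho z^{-1},\,1-\tfrac12z^{-2}\big),
$$
so that $\hat d(\zeta)=M(\zeta)^*\hat g(\zeta)$. For each $q$th root of unity $\zeta$, put
$$
\alpha=M(\zeta)^{-1}\mathbf 1,\quad\gamma=-\frac{\alpha^*\hat d(\zeta)}{\|\alpha\|^2},\quad\theta=-\hat d(\zeta)-\gamma\alpha.
$$
Then $\alpha^*\theta=0$, and $\operatorname{Re}\gamma>0$ by \eqref{eq:neg}. The matrix $Q_\zeta=\gamma I+(\theta\alpha^*-\alpha\theta^*)/\|\alpha\|^2$ satisfies
\begin{equation}\label{eq:Q}
Q_\zeta\alpha=-\hat d(\zeta),\quad Q_\zeta+Q_\zeta^*\succ0,\quad Q_{\bar\zeta}=\overline{Q_\zeta}.
\end{equation}
Its Cayley transform $C_\zeta=(Q_\zeta-I)(Q_\zeta+I)^{-1}$ thus has norm less than $1$.

The Fej\'er kernels $E_\zeta(z)=q^{-2}\sum_{j,l=0}^{q-1}(z/\zeta)^{j-l}$ are nonnegative on the unit circle and sum to $1$. Moreover, $E_\zeta$ equals $1$ at $\zeta$ and $0$ at the other roots. Hence
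$$
C(z)=z^{-q}\sum_{\zeta^q=1}E_\zeta(z)C_\zeta
$$
satisfies $C(\zeta)=C_\zeta$. It is a real polynomial in $z^{-1}$ of degree at most $2q-1$, without constant term. We have $\|C(z)\|<1$ on the circle, and also outside by the maximum principle.

Consequently, $Q=(I+C)(I-C)^{-1}$ is stable, $Q(\infty)=I$ and $Q(\zeta)=Q_\zeta$. In addition, $Q+Q^*\succeq2\nu I$ on the circle for some $\nu>0$. The transfer matrix
$$
G=I-QM^{-1}
$$
is real, stable and strictly proper, with McMillan degree at most $2(2q-1)+3=4q+1$. Let $G(z)=K(zI-A)^{-1}B$ be a minimal realization. Then $A$ is Schur.

\emph{Step 3: the cycle.} Let $x$ be the periodic response of $x^+=Ax+Bv$ to $v=\delta\mathbf 1$. By \eqref{eq:Q}, $G(\zeta)\mathbf 1=\mathbf 1+\hat d(\zeta)$, so $u=Kx=v+d$. By \eqref{eq:peak}, $u_i(0)$ exceeds $\max_{k\not\equiv0}u_i(k)$ by more than $1$. Let $-u_i^0$ be the midpoint of these two numbers, and take the levels $\bar u_i=\frac12$. Then
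$$
v=\sat(Kx+u^0)+\tfrac12\mathbf 1.
$$
Thus $x$ is a strictly saturated solution to \eqref{eq:loop} with $w=\frac12B\mathbf 1$. Its least period is that of $v$, namely $q$.

\emph{Step 4: the dual.} Consider \eqref{eq:dual} with $w=0$ and $\varphi(0)=0$. Let $s_k=B\T\xi_k$, $v_k=\varphi(s_k)$ and $f_k=B\T(A\T)^k\xi_0$, all extended by zero to $k<0$. Then $s=G\T v+f$, that is,
$$
M(s-v)=Mf-Q\T v.
$$
We sum \eqref{eq:zf} over $0\leq k\leq T$, with $\beta=\rho$ and delay one in the first channel, and with $\beta=\frac12$ and delay two in the second. This gives $\langle v,M(s-v)\rangle_T\geq0$, where the subscript denotes the $\ell_2$ product on this horizon. Causality and Parseval's identity then yield
$$
\nu\|v\|_T^2\leq\langle v,Q\T v\rangle_T\leq\langle v,Mf\rangle_T\leq2\|v\|_T\|f\|_T.
$$
Since $A$ is Schur, $\sum_k\|\xi_k\|^2\leq c\|\xi_0\|^2$ with $c$ independent of $\varphi$. Lemma~\ref{lem:abs}(i) concludes the proof.
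\end{proof}

\subsection{Three states and arbitrarily small gain}

Theorem~\ref{th:long} uses offsets and a plant of growing order. The next result needs neither, and answers (P2) in the negative.

\begin{theorem}\label{th:three}
Let $\kappa\in(0,1]$ and the levels $\bar u_1,\bar u_2>0$ be given. There is a nonempty open set of triples $\Sigma$ with $n_x=3$ and $n_u=2$ such that
\begin{itemize}
\item $\Sigma\T$ is absolutely stable;
\item for all $\kappa'\geq\kappa$, the loop $x^+=Ax+B\sat(\kappa'Kx)$ has a nonconstant, locally exponentially stable periodic solution.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\Lambda\succ0$ be diagonal. Replacing $(B,K)$ by $(B\Lambda,\Lambda^{-1}K)$ amounts to rescaling the levels, and does not affect absolute stability of the dual. We may therefore choose the levels freely. By Lemma~\ref{lem:abs}(ii), it suffices to find one triple with an absolutely stable dual and a nonconstant, strictly saturated periodic solution for $\kappa'=\kappa$. The same solution then serves for all $\kappa'\geq\kappa$.

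For $\rho\in(\frac12,1)$, $a\in(0,1)$ and $\epsilon\neq0$, consider
\begin{equation}\label{eq:family}
\begin{gathered}
A=\begin{bmatrix}0&1&0\\-\rho^2&2\rho&1\\0&0&-a\end{bmatrix},\quad
B=\begin{bmatrix}0&0\\1&0\\0&\epsilon\end{bmatrix},\\
K=\begin{bmatrix}\rho^2&-2\rho-\frac12&0\\1&1&0\end{bmatrix}.
\end{gathered}
\end{equation}
In the dual with $w=0$ and $\varphi(0)=0$, call $s$ and $\eta$ the second and third components of $\xi$. Let $v=\varphi_1(s)$, $d=s-v$ and $h=\varphi_2(\epsilon\eta)$. The first component of $\xi_{k+1}$ is $h_k-\rho^2d_k$, and
\begin{align}
s_{k+1}&=2\rho d_k-\rho^2d_{k-1}-\tfrac12v_k+b_k,&&k\geq1,\label{eq:core}\\
\eta_{k+1}&=-a\eta_k+s_k,&&k\geq0,\label{eq:eta}
\end{align}
where $b_k=h_k+h_{k-1}$. Equation \eqref{eq:core} is a one-input loop of the form \eqref{eq:loop}, with state $(-\rho^2d_{k-1},s_k)$ and disturbance $(0,b_k)$. We call it the \emph{core}. Its matrices depend only on $\rho$.

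\emph{Step 1: the core is absolutely stable.} Let $e_k=d_k-\rho d_{k-1}$ and $\pi_k=e_k+v_k$. Then \eqref{eq:core} reads
\begin{equation}\label{eq:pi}
\pi_{k+1}=\rho e_k-\tfrac12v_k+b_k.
\end{equation}
With $\theta=2\rho^2+\rho$, we have the identity
\begin{equation}\label{eq:id}
(\rho e_k-\tfrac12v_k)^2=\rho^2\pi_k^2-\theta e_kv_k-(\rho^2-\tfrac14)v_k^2.
\end{equation}
Lemma~\ref{lem:zf} gives $e_kv_k\geq F(s_k)-\rho F(s_{k-1})$. For $b=0$, the function $V_k=\pi_k^2+\theta F(s_{k-1})$ therefore satisfies
$$
V_{k+1}\leq\rho V_k-(\rho^2-\tfrac14)v_k^2.
$$
So $|\pi_k|$ and $|v_k|$ are bounded by a constant times $\rho^{k/2}$ times the norm of the initial state, uniformly in $\varphi_1$. The same holds for $d_k=\rho d_{k-1}+\pi_k-v_k$, which proves the claim. Let $c_0$ be the constant of Lemma~\ref{lem:abs}(iv) for the core, and set
$$
\epsilon_0=\tfrac14\min\{1/c_0,\,(1-\rho)^2\}.
$$

\emph{Step 2: the dual is absolutely stable for $|\epsilon|\leq\epsilon_0$ and every $a\in(0,1)$.} Let $\Delta s_k=s_{k+1}-s_k$, define $\Delta\eta_k$ likewise, and put $J_T=\sum_{k=0}^T|\Delta s_k|$. Equation \eqref{eq:eta} gives
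\begin{gather}
(1-a)\sum_{k=0}^T|\Delta\eta_k|\leq|\Delta\eta_0|+J_T,\label{eq:var}\\
\eta_{k+2}-\eta_k=(1-a)\Delta\eta_k+\Delta s_k.\notag
\end{gather}
Since $|b_k-b_{k-1}|=|h_k-h_{k-2}|\leq|\epsilon||\eta_k-\eta_{k-2}|$, it follows that
$$
\sum_{k=2}^T|b_k-b_{k-1}|\leq|\epsilon|\big(|\Delta\eta_0|+2J_T\big).
$$
The coefficient of $J_T$ does not depend on $a$. Below, $c_1,c_2,c_3$ are independent of $\varphi$, $\xi_0$ and $T$. Lemma~\ref{lem:abs}(iv), applied to the core from time $1$, yields $J_T\leq c_1\|\xi_0\|+\frac12J_T$. The first component of $\xi_{k+1}$ is a Lipschitz function of $(s_k,\eta_k)$, so \eqref{eq:var} gives
\begin{equation}\label{eq:tv}
\sum_{k\geq0}\|\xi_{k+1}-\xi_k\|\leq c_2\|\xi_0\|.
\end{equation}

Next, $I-A_D\T$ is invertible for all $D=\Diag(D_1,D_2)\in\mathbb D$. Indeed, if $\xi=A_D\T\xi$, then \eqref{eq:core} and \eqref{eq:eta} imply
$$
\big(\tfrac32D_1+(1-\rho)^2(1-D_1)\big)s=\frac{2\epsilon D_2}{1+a}\,s.
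$$
As $2|\epsilon|<(1-\rho)^2$, this forces $s=0$, and then $\xi=0$. Since $\xi_{k+1}=A_D\T\xi_k$ for some $D$ in the compact set $\mathbb D$, we get $\|\xi_k\|\leq c_3\|\xi_{k+1}-\xi_k\|$. The claim follows from \eqref{eq:tv} and Lemma~\ref{lem:abs}(i).

\emph{Step 3: a forced oscillation.} With $x_k=(y_{k-1},y_k,r_k)$, the saturated loop reads
\begin{align}
y_{k+1}-2\rho y_k+\rho^2y_{k-1}&=\sat(\kappa u_{1,k})+r_k,\label{eq:y}\\
r_{k+1}+ar_k&=\epsilon\sat(\kappa u_{2,k}),\label{eq:r}
\end{align}
where $u_{1,k}=\rho^2y_{k-1}-(2\rho+\frac12)y_k$ and $u_{2,k}=y_{k-1}+y_k$. Take $\bar u_1=1$. Fix an odd $N\geq3$ with $\kappa(N+3)>4$, and let $R=(3N-2)/7$.

Call a sequence antiperiodic if a shift by $N$ changes its sign. The sequence $(-1)^k$ is antiperiodic because $N$ is odd. Let $\sigma$ be the antiperiodic square wave with $\sigma_k=1$ for $0\leq k<N$. For $\rho\in[0,1]$ we have $\rho^N\neq-1$, so the equation
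\begin{equation}\label{eq:forced}
y_{k+1}-2\rho y_k+\rho^2y_{k-1}=\sigma_k+R(-1)^k
\end{equation}
has a unique antiperiodic solution. This solution is rational in $\rho$, without pole in $[0,1]$. For $\rho=1$, substitution shows that
$$
y_k=\tfrac12k(k-N+1)-\tfrac N4-\tfrac R4(-1)^k,\qquad-1\leq k\leq N.
$$
Hence, for $0\leq k<N$,
$$
u_{1,k}=\tfrac34k(N-1-k)+\tfrac{7N}8-k+\tfrac{3N-2}8(-1)^k.
$$
On each parity class this expression is concave in $k$. Its values at $k=0,\,1,\,N-2,\,N-1$ are
$$
\tfrac{5N-1}4,\qquad\tfrac{5N-9}4,\qquad\tfrac{N+3}4,\qquad\tfrac{N+3}4.
$$
Therefore $\sigma_ku_{1,k}\geq(N+3)/4$ for all $k$.

Still for $\rho=1$, we have $u_{2,k}\leq-N/2$ for $0<k<N$. The remaining value $u_{2,0}$ is a rational function of $\rho$ that equals $-2$ at $\rho=0$, so it has finitely many zeros. We can thus fix $\rho\in(\frac12,1)$ close to $1$ such that the solution to \eqref{eq:forced} satisfies
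\begin{equation}\label{eq:strict}
\kappa\sigma_ku_{1,k}>1,\qquad u_{2,k}\neq0,\qquad\forall k.
\end{equation}

\emph{Step 4: the oscillation produces its own forcing.} Let $\tau_k=\sgn(u_{2,k})$. The sequence $(-1)^k\tau_k$ is $N$-periodic with values $\pm1$. As $N$ is odd, its mean $\mu$ is nonzero. Choose
$$
\epsilon=-\epsilon_0\sgn(\mu),\qquad\bar u_2=\frac{(1-a)R}{\epsilon_0|\mu|}.
$$
The antiperiodic solution to $r_{k+1}+ar_k=\epsilon\bar u_2\tau_k$ is given by
$$
(-1)^kr_k=\frac R\mu(1-a)\sum_{j\geq0}a^j(-1)^{k-1-j}\tau_{k-1-j}.
$$
The right-hand side tends to $R$ as $a\to1$, because the Abel means of a periodic sequence converge to its mean.

Replace $R(-1)^k$ by this $r_k$ in \eqref{eq:forced}. As $a\to1$, the antiperiodic solution converges to that of Step~3, while $\bar u_2\to0$. By \eqref{eq:strict}, for $a$ close to $1$ it satisfies $\kappa\sigma_ku_{1,k}>1$ and $\kappa\tau_ku_{2,k}>\bar u_2$ for all $k$. So $(y,r)$ is a strictly saturated solution to \eqref{eq:y}--\eqref{eq:r}, of least period $2N$. Step~2 applies to this value of $a$, since $\epsilon_0$ depends only on $\rho$.
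\end{proof}

\begin{remark}
In the loop, the second nonlinearity comes after a filter that blocks the frequency $z=-1$ and before a resonator tuned to it. It creates that frequency, the resonator amplifies it, and the result sustains the oscillation of the first channel. Transposition reverses the order of the two filters. The blocking filter then removes what the resonator amplifies, which is why $\epsilon_0$ does not depend on $a$.
\end{remark}

\begin{remark}
Define the gain margin of $\Sigma$ as the supremum of the $\kappa$ for which $(A,B,\kappa K)$ is absolutely stable. In Theorem~\ref{th:three}, it is at most $\kappa$ for $\Sigma$ and at least $1$ for $\Sigma\T$. The ratio of the two margins is thus unbounded for $n_x=3$ and $n_u=2$. By Proposition~\ref{prop}, two inputs are necessary. Note also that $\mathcal N$ lies between two classes for which duality does hold: linear gains and sector-bounded maps.
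\end{remark}

\subsection{Consequence for data-driven certificates}

As in \cite{source}, let $p$ samples satisfy $\mathcal X^+=A\mathcal X+B\mathcal U+\omega$ with $\omega\omega\T\preceq p\lambda\Delta_\omega$. Let $\mathcal C$ be the set of matrices $[\tilde A\ \tilde B]$ that explain these data with a noise obeying the same bound. The answer to (P3) is negative too.

\begin{corollary}
Let $\Sigma$ belong to the open set of Theorem~\ref{th:three}. Fix $\Delta_\omega\succ0$ and samples such that $\begin{bsmallmatrix}\mathcal X\\\mathcal U\end{bsmallmatrix}$ has full row rank. If $\lambda>0$ is small enough, then for every $[\tilde A\ \tilde B]\in\mathcal C$ the dual of $(\tilde A,\tilde B,K)$ is absolutely stable, while $x^+=\tilde Ax+\tilde B\sat(Kx)$ has a nonconstant attracting periodic solution.
\end{corollary}

\begin{proof}
Subtracting the two data equations gives
$$
\big\|[\tilde A-A\ \ \tilde B-B]\begin{bsmallmatrix}\mathcal X\\\mathcal U\end{bsmallmatrix}\big\|\leq2\sqrt{p\lambda\|\Delta_\omega\|}.
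$$
By the rank assumption, all these triples lie in the open set when $\lambda$ is small.
\end{proof}

\section{Numerical application}\label{sec:num}

Consider \eqref{eq:family} with
$$
\rho=0.9,\quad a=0.9999,\quad\epsilon=10^{-3},\quad(\bar u_1,\bar u_2)=(1,\,0.3).
$$

\subsection{The saturated loop}

Both $A$ and $A+BK$ are Schur, as follows from the next subsection. Nevertheless, $x^+=Ax+B\sat(Kx)$ has the solution of period $6$ in Table~\ref{tab}. Its inputs $u=Kx$ exceed their levels at all times, so it is locally exponentially stable.

\begin{table}[h]
\centering
\caption{Half of the cycle, rounded; $x_{k+3}=-x_k$.}\label{tab}
\begin{tabular}{crrrrr}
\toprule
$k$&$y_{k-1}$&$y_k$&$r_k$&$u_{1,k}$&$u_{2,k}$\\
\midrule
0&$0.8602$&$-1.3193$&$1.0000$&$3.731$&$-0.459$\\
1&$-1.3193$&$-1.0715$&$-1.0002$&$1.396$&$-2.391$\\
2&$-1.0715$&$-0.8602$&$0.9998$&$1.111$&$-1.932$\\
\bottomrule
\end{tabular}
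\end{table}

\subsection{The dual loop}

We have not evaluated $\epsilon_0$, so we check this example directly. The check covers all $\varphi\in\mathcal N$ with $\varphi(0)=0$ and $\varphi_2$ odd, and hence all saturation levels. Norms are $\ell_2$ norms on $1\leq k\leq T$, and $\lesssim$ hides an additive multiple of $\|\xi_0\|$ that does not depend on $T$ or $\varphi$.

Lemma~\ref{lem:zf} gives $\sum_{k=1}^Te_kv_k\geq-F(s_0)$. Hence $\|v\|\lesssim\|\pi\|$ and $\|e\|\lesssim\|\pi\|$, while \eqref{eq:pi} and \eqref{eq:id} give $\|\pi\|\lesssim10\|b\|$. Since $\|d\|\lesssim10\|e\|$, we obtain $\|s\|\lesssim110\|b\|$. As $\varphi_2$ is odd,
$$
|b_k|\leq\epsilon|\eta_k+\eta_{k-1}|=\epsilon|(1-a)\eta_{k-1}+s_{k-1}|,
$$
so that $\|b\|\lesssim2\epsilon\|s\|$. The product of the two gains is $0.22<1$. By the argument of Lemma~\ref{lem:abs}(i), the dual is globally exponentially stable.

Finally, replace $(A,B)$ by $(-A,-B)$. For odd nonlinearities, this multiplies the solutions of both loops by $(-1)^k$. The cycle of Table~\ref{tab} becomes a $3$-cycle, and the dual remains stable for all levels. Offsets therefore cannot be dropped from Theorem~\ref{th:short}, which shows that this dual does oscillate for suitable levels and constant offsets.

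\section{Conclusion}\label{sec:concl}

This paper compared a discrete-time saturated loop with its transpose. With free levels and constant offsets, a period $q\geq2$ always passes from one to the other if and only if $q\leq3$. Absolute stability for slope-restricted nonlinearities passes with one input, but not with two. This gives a precise meaning to the reservation expressed in \cite{source}: a certificate for the dual may transfer, but stability of the dual is not enough.

We have not settled whether absolute stability is invariant under transposition with two states and several inputs. The continuous-time question is also left open.

\section*{Appendix: Proof of Lemma \ref{lem:abs}}

\begin{proof}
Let $f(x)=Ax+B\varphi(Kx)$. This map is Lipschitz with constant $L=\max_{D\in\mathbb D}\|A_D\|$.

\underline{\textit{(i):}} We may take $c>1$. By time invariance, $U_k=\sum_{l\geq k}\|x_l\|^j\leq c\|x_k\|^j$. Hence $U_{k+1}\leq(1-1/c)U_k$, and so $\|x_k\|^j\leq c(1-1/c)^k\|x_0\|^j$.

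\underline{\textit{(ii):}} Choose $\ell\geq1$ with $c\vartheta^\ell\leq\frac14$. A small change of $\Sigma$ changes $f(x)$ by at most a small multiple of $\|x\|$, uniformly over $\varphi\in\mathcal N$ with $\varphi(0)=0$. Nearby triples therefore satisfy $\|x_\ell\|\leq\frac12\|x_0\|$, which implies a bound of the form \eqref{eq:ges}.

\underline{\textit{(iii):}} Applying \eqref{eq:ges} to linear $\varphi$ gives $\|(I-A_D)^{-1}\|\leq c_1:=c/(1-\vartheta)$. The map $g(x)=x-f(x)$ thus satisfies
\begin{equation}\label{eq:inj}
\|x-x'\|\leq c_1\|g(x)-g(x')\|.
\end{equation}
So $g$ is injective and has a closed image. By invariance of domain \cite{hatcher}, the image is also open, and $g$ is onto. Let $\bar x=g^{-1}(w)$. The error $x-\bar x$ obeys \eqref{eq:loop} with zero disturbance and the nonlinearity $u\mapsto\varphi(u+K\bar x)-\varphi(K\bar x)$. It therefore satisfies \eqref{eq:ges}.

\underline{\textit{(iv):}} Let $\alpha_k=\|x_{k+1}-x_k\|$ and $\beta_k=\|w_k-w_{k-1}\|$. For constant $w$, item (iii) and \eqref{eq:inj} give $\alpha_k\leq(1+L)cc_1\vartheta^k\alpha_0$. Fix $\ell\geq1$ such that $(1+L)cc_1\vartheta^\ell\leq\frac12$.

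For a general $w$, compare $x$ with the solution $\tilde x$ that starts from $x_k$ at time $k$ with the disturbance frozen at $w_k$. Then $\tilde x_{k+1}=x_{k+1}$ and, for $1\leq j\leq\ell$,
$$
\|x_{k+j+1}-\tilde x_{k+j+1}\|\leq L\|x_{k+j}-\tilde x_{k+j}\|+\sum_{l=1}^{\ell}\beta_{k+l}.
$$
Consequently, with $c_2$ depending only on $L$ and $\ell$,
$$
\alpha_{k+\ell}\leq\tfrac12\alpha_k+c_2\sum_{l=1}^{\ell}\beta_{k+l}.
$$
The terms $\alpha_1,\dots,\alpha_{\ell-1}$ are bounded through $\alpha_k\leq L\alpha_{k-1}+\beta_k$. Summing these inequalities yields
$$
\sum_{k=0}^T\alpha_k\leq\frac12\sum_{k=0}^T\alpha_k+c_3\Big(\alpha_0+\sum_{k=1}^T\beta_k\Big),
$$
where $c_3$ depends only on $L$ and $\ell$. The statement follows with $c_0=2c_3$.
\end{proof}

\end{document}
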